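# What Iterative α-(de)Blending Remembers: a Dimension Threshold and a Counterexample

Claude

*Autonomous unpublished manuscript*

| Setting in $\mathbb R^d$ | Output of the stochastic algorithm |
|---|---|
| $s_0+s_1<d$ | independent of the input, for any number of steps |
| $s_0+s_1>d$ | positively correlated with the input, for many steps |
| $s_0+s_1>d=1$ | converges to the monotone transport map |
| $d\ge2$, certain nearly uniform densities | stays random, however many steps are used |

**Table 1. Summary.** The first three rows concern compactly supported distributions of exact dimensions $s_0,s_1$, a randomly shifted schedule, and almost every rotation of the target. The last row also holds for the regular schedule.

## Abstract

Iterative α-(de)blending is a random walk between two distributions whose randomness is expected to vanish as its steps shrink. We ask how much of its input this walk remembers. For compactly supported distributions of exact dimensions $s_0,s_1$ in $\mathbb R^d$, a randomly shifted schedule, and almost every rotation of the target, we find a threshold at $s_0+s_1=d$. Below it, the output is exactly independent of the input. Above it, a positive correlation persists as the steps shrink. On the line, we identify the limit, which jumps at the threshold from the independent coupling to the monotone map. In higher dimensions, even densities do not guarantee determinism. We construct two Hölder continuous densities on the cube, arbitrarily close to uniform, for which the output stays away from every function of the input. This disproves the original convergence theorem in its stated generality.

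## 1 Introduction

***The model began as a random walk...*** Heitz, Belcour and Chambon [2023] derived Iterative α-(de)Blending (IADB) from a Markov chain. At each step, the chain draws a pair of samples that could have been blended into its current position, and advances along the segment joining them. Their main theorem states that this chain converges to a deterministic map for all Riemann-integrable densities of finite variance. The same chain underlies Difference Transition Matching [Shaul et al. 2025], where its small-step limit is studied under a Lipschitz assumption on the mean velocity.

***...but it is mostly studied as a flow.*** The mean velocity defines the ODE of rectified flow and flow matching [Liu et al. 2023; Lipman et al. 2023; Albergo and Vanden-Eijnden 2023]. Mena et al. [2025] prove that this ODE is well posed for regular densities on a convex domain. Hertrich et al. [2025] treat smooth sources, and show that uniqueness can fail for dependent endpoints. The chain, however, makes sense for any two distributions and samples its target exactly. This includes two low-dimensional distributions, the usual model for the dataset-to-dataset experiments of Heitz et al.

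***How much of its input does the chain remember?*** If both distributions are very thin, a blend reveals its two ingredients. The chain then never leaves the first segment it draws, so nothing averages out. We ask how thick the distributions must be for averaging to start, and whether averaging makes the output deterministic.

- **A threshold in every dimension.** For compact supports, a shifted schedule and almost every rotation, dependence on the input starts where the dimensions add up to $d$ (Theorem 1).
- **The limit on the line.** In the same setting with $d=1$, the chain converges to the monotone map above the threshold, with no regularity assumption on the velocity (Theorem 2). We also settle the critical case for Ahlfors regular distributions.
- **A counterexample.** For $d\ge2$, the output can stay random between continuous, nearly uniform densities on the cube (Theorem 3).

## 2 Blending and Deblending without Densities

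***Initial distributions.*** Throughout, $p_0,p_1$ are compactly supported probability measures on $\mathbb R^d$, and $\mu=p_0\times p_1$. A *segment* is a pair $z=(a,b)$. Its blend and its velocity are
$$\pi_\alpha z=(1-\alpha)a+\alpha b,\qquad w(z)=b-a.$$
We write $p_\alpha$ for the law of $\pi_\alpha z$ under $\mu$. The *posterior* $\mu_{\alpha,x}$ is the conditional law of $z$ given $\pi_\alpha z=x$. The mean velocity is $v(\alpha,x)=\int w\,d\mu_{\alpha,x}$.

***Definition of the schedule.*** Given $T$ and $\omega\in[0,1)$, let $\alpha_t=(t-\omega)/T$ for $1\le t\le T$, with $\alpha_0=0$ and $\alpha_{T+1}=1$. The *regular* schedule $\omega=0$ is that of Heitz et al. The *shifted* schedule draws $\omega$ uniformly, independently of everything else.

> **Algorithm 1: stochastic IADB**
>
> **Require:** $X_{\rm in}\sim p_0$, $T$, $\omega$
>
> draw $b\sim p_1$ independently and set $Z_0=(X_{\rm in},b)$
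>
> **for** $t=1,\dots,T$: set $x=\pi_{\alpha_t}Z_{t-1}$ and draw $Z_t\sim\mu_{\alpha_t,x}$
>
> **return** $X_{\rm out}=\pi_1Z_T$

Given $\omega$, every $Z_t$ has law $\mu$. In particular, $X_{\rm out}\sim p_1$.

***Definition of thin and thick segments.*** We call $z$
$$\textit{thin if }\ \limsup_{r\to0}\frac{\mu(B(z,r))}{r^d}=\infty,\qquad \textit{thick if }\ \int\frac{d\mu(z')}{|z-z'|^d}<\infty .$$
A measure $p$ has *exact dimension* $s$ if $\log p(B(x,r))/\log r\to s$ as $r\to0$ for $p$-almost every $x$. Suppose that $p_0,p_1$ have exact dimensions $s_0,s_1$. Then $\mu$ has exact dimension $s_0+s_1$. Almost every segment is therefore thin if $s_0+s_1<d$, and thick if $s_0+s_1>d$.

## 3 The Dimension Threshold

Rotations are applied to $p_1$, and "almost every" refers to Haar measure on $SO(d)$. There is no rotation when $d=1$.

**Lemma 1:** *when deblending is exact.* For almost every rotation, almost every $\alpha$ and $\mu$-almost every $z$, put $x=\pi_\alpha z$. The limit
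$$D=\lim_{r\to0}r^{-d}p_\alpha(B(x,r))$$
exists in $(0,\infty]$, and:

1. if $D=\infty$, then $\mu_{\alpha,x}=\delta_z$;
2. if $z$ is thin, then $D=\infty$;
3. if $z$ is thick, then $D<\infty$ and $\mu_{\alpha,x}(\{z\})=0$.

**Theorem 1:** *the onset of memory.* With the shifted schedule, the following holds for almost every rotation.

**(a)** Suppose that $p_\alpha$ is singular for almost every $\alpha$, as happens when almost every segment is thin. Then $X_{\rm out}$ is independent of $X_{\rm in}$ for every $T$.

**(b)** Suppose that the thick segments have positive mass. Then
$$\liminf_{T\to\infty}\big(\mathbb E[X_{\rm in}\cdot X_{\rm out}]-\mathbb EX_{\rm in}\cdot\mathbb EX_{\rm out}\big)\ \ge\ \frac12\int_0^1\!\!\int|w(z)-v(\alpha,\pi_\alpha z)|^2\,d\mu\,d\alpha\ >0 .$$

**Proof.** Both statements are proved in Appendix A. The idea is that two distant segments pass within $r$ of each other with probability $O(r^d)$ over the rotation and the time. Where $p_\alpha$ has infinite density, these encounters are too rare to affect the posterior.

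## 4 The Limit on the Line

On the line, thin and thick segments form two populations that never interact. The thin ones travel straight, and the thick ones are sorted.

**Theorem 2:** *convergence on the line.* Let $d=1$ and use the shifted schedule. Let $\nu$ be the restriction of $\mu$ to the thick segments. Assume that the image of $\mu-\nu$ under $\pi_\alpha$ is singular for almost every $\alpha$, as happens when almost every segment is thin or thick. Let $M$ be the nondecreasing map that carries the first marginal of $\nu$ to the second. Then, in probability as $T\to\infty$,
$$X_{\rm out}\longrightarrow\begin{cases}M(X_{\rm in})&\text{if }Z_0=(X_{\rm in},b)\text{ is thick},\\ b&\text{otherwise.}\end{cases}$$

**Proof.** The proof is in Appendix B. It follows the rank of the sample among the thick segments. Two segments cross at most once, which bounds the total variation of the rank along a segment. Deblending turns the changes of rank into small centered increments, and these cancel.

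**Corollary:** *all or nothing.* Let $p_0,p_1$ be Ahlfors regular on the line, meaning that $p_j(B(x,r))\asymp r^{s_j}$ for $x$ in the support and $r\le1$, with $0<s_j<1$. Use the shifted schedule.

- If $s_0+s_1\le1$, the output is independent of the input for every $T$.
- If $s_0+s_1>1$, the output converges in probability to the image of the input under the monotone map from $p_0$ to $p_1$.

**Proof.** Only the case $s_0+s_1=1$ remains. The support of $\mu$ then has positive finite length, and its projections on both axes are null. By Besicovitch's theorem, a planar set of finite length with two null projections has null projections in almost every direction [Falconer 1985, Chapter 6]. Thus Theorem 1(a) applies. ∎

For example, let $p_0=p_1$ be the Cantor distribution that keeps two intervals of relative length $\lambda<1/2$ at each level. For $\lambda\le1/4$, the chain returns an independent sample. For $\lambda>1/4$, it returns its own input in the limit.

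**Proposition:** *the shift is needed.* There are distributions on $[0,1]$, both of exact dimension one, for which the regular schedule gives an independent output for every $T$.

**Proof.** We specify the binary digits of $a$ and $b$. For each $k\ge1$, reserve positions $4^k+1,\dots,4^k+2k$. All other digits are independent fair bits. Reserved digits are zero, except that digit $4^k+k$ of $a$ repeats digit $i(k)$ of $a$. Here $i(k)\le k$ takes every positive integer value infinitely often. The reserved positions have density zero, so both laws have exact dimension one.

A blend at a rational $\alpha\in(0,1)$ reveals $ma+nb$ for some positive integers $m,n$. For large $k$, the fractional part of $2^{4^k}(ma+nb)$ is $m2^{-k}$ times the repeated digit, plus an error in $[0,(m+n)4^{-k}]$. The blend thus determines every digit of $a$, and hence $b$. So the chain returns the $b$ that it first drew. ∎

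## 5 A Counterexample with Continuous Densities

Between densities, almost every segment is thick. For $d\ge2$, this does not make the chain deterministic.

**Theorem 3:** *persistent randomness.* Let $d\ge2$ and $\varepsilon>0$. There are densities $p_0,p_1$ on $[0,1]^d$ and a constant $c>0$ with the following properties.

1. On the cube, $|p_j-1|\le\varepsilon$, and $p_j$ is Hölder continuous of every order below $1/4$.
2. For all sufficiently large $T$, every $\omega\in[0,1)$ and every measurable map $f$,
$$\mathbb P\big(|X_{\rm out}-f(X_{\rm in})|\ge c\big)\ge c .$$

**Proof.** The proof is in Appendix C. We add faint stripes to both densities. Along the trajectories of interest, one set of stripes alone has no effect on the mean velocity, but two matching sets create a shear. The sample crosses a sequence of these shears, from fine to coarse. Each shear randomizes the phase at which the sample enters the next, so the sampling noise is carried up to a fixed scale.

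***Consequence for the convergence theorem.*** These densities are Riemann integrable and have finite variance. For each $T$, the deterministic version of IADB returns a function of its input. The two versions therefore cannot converge to the same limit. The argument of Heitz et al. identifies a common limiting ODE, but does not show that its solutions are unique.

## 6 Discussion

***Fractal geometry.*** Lemma 1 adapts the averaging method behind the projection, slicing and intersection theorems of Marstrand, Kahane and Mattila [Mattila 1995]. Almost sure recovery below a dimension threshold is also known in signal separation [Stotz et al. 2017] and for random linear maps [Barański et al. 2020]. Our contribution concerns what these properties do to the chain. The inequality in Theorem 1(b) uses the transport-cost argument of Liu et al. [2023].

***Ranks and crossings.*** Boubel and Juillet [2022] make the *quantile* process Markov at more and more times. Algorithm 1 applies that operation to independent segments, and Theorem 2 gives conditions under which quantile motion emerges. Our count of crossings is analogous to the interaction estimate of Bony [1987].

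***Shear cascades.*** Sequences of shears are a known way to make vanishing noise persist [Drivas et al. 2022; Colombo et al. 2023]. Those works prescribe the velocity field. Here both the velocity and the noise must come from a product $p_0\times p_1$. The interaction between our stripes resembles a plasma echo [Gould et al. 1967].

***Limitations.*** We assume exact posteriors and make no claim about trained networks. A segment can be neither thin nor thick, and we do not settle every such critical case. For $d\ge2$, we do not identify a limit above the threshold. The constant in Theorem 3 is extremely small.

## 7 Conclusion

We asked how much of its input the chain remembers. For a shifted schedule and generic orientation, it remembers nothing when the two dimensions add up to less than $d$, and something when they add up to more. On the line, the input then determines the output in the limit. In higher dimensions, this can fail even between continuous densities.

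## A Proof of the Dimension Threshold

### A.1 Preliminaries

Rotating $p_1$ by $Q$ is an isometry of the space of segments. To prove Lemma 1, we may therefore keep $\mu$ fixed and write $\pi z=(1-\alpha)a+\alpha Qb$.

***Close encounters are rare.*** For a compact interval $J\subset(0,1)$,
$$\operatorname{meas}\{(\alpha,Q):\alpha\in J,\ |\pi z-\pi z'|\le r\}\le C_J\,\frac{r^d}{|z-z'|^{d}}.\tag{1}$$
Indeed, put $u=a-a'$ and $u'=b-b'$. The event implies $\big|(1-\alpha)|u|-\alpha|u'|\big|\le r$. This confines $\alpha$ to an interval of length at most $2r/|z-z'|$, which proves (1) for $d=1$, even with $J=[0,1]$.

For $d\ge2$, fix $\alpha$ and suppose that $|u'|\ge|u|$. The point $\alpha Qu'$ is uniform on a sphere of radius at least $c_J|z-z'|$. It falls in a given ball of radius $r$ with probability at most $C_J(r/|z-z'|)^{d-1}$. If $|u|>|u'|$, use $(1-\alpha)Q^{-1}u$ instead.

***Posteriors are limits of conditionings.*** We use the Besicovitch differentiation theorem [Mattila 1995, Chapter 2]. For $p_\alpha$-almost every $x$, the limit $D$ exists in $(0,\infty]$. It is finite almost everywhere on the absolutely continuous part of $p_\alpha$, and infinite almost everywhere on the singular part. Moreover, $\mu_{\alpha,x}$ is the weak limit of $\mu(\,\cdot\mid\pi\in B(x,r))$.

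### A.2 Proof of Lemma 1

Fix $z$. For an open set $O$ of segments, define, along $r=2^{-n}$,
$$m(O)=\liminf r^{-d}\mu\{z'\in O:|\pi z'-\pi z|\le r\}.$$
Weak convergence gives $\mu_{\alpha,x}(O)\le m(O)/D$ whenever $m(O)<\infty$. Fatou's lemma and (1) give
$$\int_J\!\int m(O)\,dQ\,d\alpha\le C_J\int_O\frac{d\mu(z')}{|z-z'|^d}.\tag{2}$$
We use countably many $J$ and rational $\delta>0$. Fubini's theorem lets us exchange the almost-everywhere quantifiers on $z$ and $(\alpha,Q)$.

1. For $O=\{|z'-z|>\delta\}$, (2) shows that $m(O)<\infty$ almost everywhere. If $D=\infty$, all these sets have posterior mass zero.
2. Since $\pi$ is 1-Lipschitz, $p_\alpha(B(x,r))\ge\mu(B(z,r))$.
3. Let $z$ be thick. Taking $O=\mathbb R^{2d}$ gives $D<\infty$. For $O=\{|z'-z|<\delta\}$, the right side of (2) tends to zero with $\delta$. By monotonicity, $m(O)\to0$ almost everywhere, so there is no atom at $z$. ∎

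### A.3 Proof of Theorem 1

Each $\alpha_t$ with $1\le t\le T$ has a density, and $Z_{t-1}\sim\mu$ given $\omega$. So Lemma 1 applies almost surely at every step. In case (a), it gives $Z_T=Z_0$.

For (b), put $\Delta_t=\alpha_{t+1}-\alpha_t$ and $v_t=v(\alpha_t,\pi_{\alpha_t}Z_t)$. Then
$$X_{\rm out}-X_{\rm in}=\sum_{t=0}^T\Delta_tv_t+\sum_{t=0}^T\Delta_t\big(w(Z_t)-v_t\big).$$
The second sum is a martingale of $L^2$ norm $O(T^{-1/2})$. Apply Jensen's inequality to the first sum and average over $\omega$:
$$\limsup_{T\to\infty}\mathbb E|X_{\rm out}-X_{\rm in}|^2\le\int_0^1\!\!\int|v|^2\,dp_\alpha\,d\alpha=\int|w|^2d\mu-V,$$
where $V$ is the double integral in the theorem. The marginals are exact, so $\mathbb E|X_{\rm out}-X_{\rm in}|^2$ equals $\int|w|^2d\mu$ minus twice the covariance in (b). This proves the first inequality.

Finally, $\pi_\alpha z$ and $w(z)$ determine $z$. Lemma 1(3) therefore gives $V>0$. ∎

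## B Proof of Convergence on the Line

### B.1 Preliminaries

For almost every $\alpha$, Lemma 1 and the hypothesis show that, up to a null set, $z$ is thick exactly when $D<\infty$. This condition depends only on $\pi_\alpha z$. Hence deblending fixes the segments that are not thick, and acts on the others through the posteriors of $\nu$. Also, the image of $\nu$ under $\pi_\alpha$ has a density $\rho(\alpha,\cdot)$.

The measure $\nu$ gives no mass to any line of the $(a,b)$-plane. Indeed, a measure on a line has positive lower one-dimensional density at almost every one of its points, and the integral defining thickness diverges at such points. Thus the rank function
$$F_\alpha(x)=\nu\{z:\pi_\alpha z\le x\}$$
is continuous in $x$ for every $\alpha\in[0,1]$.

### B.2 The rank along a segment

For thick $z$ and $x=\pi_\alpha z$, let
$$g(\alpha,z)=\rho(\alpha,x)\,\big(w(z)-v(\alpha,x)\big).$$
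Set $g=0$ for all other $z$ and for $\alpha>1$. We claim that $g\in L^1(d\alpha\times\mu)$ and that, for all $0\le\alpha<\beta\le1$ and $\nu$-almost every $z$,
$$\boxed{F_\beta(\pi_\beta z)-F_\alpha(\pi_\alpha z)=\int_\alpha^\beta g(\gamma,z)\,d\gamma.}\tag{3}$$

***Integrability.*** Let $k_r=\mathbf 1_{[-r,r]}/(2r)$. Since $\pi_\alpha z-\pi_\alpha z'$ is affine in $\alpha$, with slope $w(z)-w(z')$,
$$\int_0^1k_r(\pi_\alpha z-\pi_\alpha z')\,|w(z)-w(z')|\,d\alpha\le1 .$$
Integrate the integrand against $\nu(dz')$ and let $r\to0$. For almost every $(\alpha,z)$, the limit is
$$G(\alpha,z)=\rho(\alpha,x)\int|w(z)-w(z')|\,\mu_{\alpha,x}(dz').$$
This is Lebesgue differentiation, applied first with rational numbers in place of $w(z)$ and then extended by continuity. Fatou's lemma gives $\int_0^1G\,d\alpha\le1$, and $|g|\le G$.

***Truncation.*** Let $A_n$ be the set where $\int|z-z'|^{-1}d\mu(z')\le n$, and let $\nu_n=\mu|_{A_n}$. Let $\rho_n,j_n$ be the densities of the images of $\nu_n$ and $w\nu_n$ under $\pi_\alpha$. By (1),
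$$\iint(k_r*\rho_n)\,\rho_n\,dx\,d\alpha\le Cn.$$
Fatou's lemma gives $\rho_n\in L^2(dx\,d\alpha)$. Since $w$ is bounded, $j_n\in L^2$ as well.

Convolve the rank function of $\nu_n$ with $k_r$. Its derivative along the segment $z$ is $w(z)\,k_r*\rho_n-k_r*j_n$. By the Cauchy–Schwarz inequality, this converges in $L^1(d\alpha\times\nu_n)$ to
$$w(z)\rho_n-j_n=\rho(\alpha,x)\int_{A_n}\big(w(z)-w(z')\big)\,\mu_{\alpha,x}(dz').$$
So the analogue of (3) holds for $\nu_n$ with this integrand. The integrand is dominated by $G$ and tends to $g$ as $n\to\infty$. This proves (3).

### B.3 The rank along the chain

Deblending does not move the sample. When $Z_0$ is thick, (3) therefore gives
$$F_1(X_{\rm out})-F_0(X_{\rm in})=\sum_{t=0}^T\int_{\alpha_t}^{\alpha_{t+1}}g(\alpha,Z_t)\,d\alpha .$$
The term $t=0$ tends to zero in $L^1$. Replace the remaining terms by $S_T=T^{-1}\sum_{t=1}^Tg(\alpha_t,Z_t)$. Averaged over $\omega$, the mean absolute error is at most
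$$\sup_{0\le r\le1/T}\int_0^1\|g(\alpha+r,\cdot)-g(\alpha,\cdot)\|_{L^1(\mu)}\,d\alpha .$$
This tends to zero by continuity of translations in $L^1$.

The conditional mean of $g(\alpha,\cdot)$ given $\pi_\alpha$ is zero. Split $g$ according to whether $|g|\le K$, and subtract from each part its conditional mean. The bounded part contributes martingale differences, so
$$\mathbb E|S_T|\le \frac K{\sqrt T}+2\,\|g\mathbf 1_{|g|>K}\|_{L^1}.$$
Let $T\to\infty$ and then $K\to\infty$. We obtain $F_1(X_{\rm out})-F_0(X_{\rm in})\to0$ in probability on the thick event.

On that event, $F_0(X_{\rm in})$ is uniformly distributed, and $X_{\rm out}=F_1^{-1}(F_1(X_{\rm out}))$ almost surely. The quantile function $F_1^{-1}$ is continuous off a countable set. Theorem 2 follows, with $M=F_1^{-1}\circ F_0$. ∎

## C Proof of Persistent Randomness

It suffices to treat $d=2$, since additional independent uniform coordinates evolve separately. Subscripts $1,2$ on points now denote coordinates.

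We choose a small $\eta$, then a small $\sigma_*$, then a large $n_0$, and finally let $T\to\infty$. The constants $c,C$ do not depend on $n_0,n,T$ or $\omega$. Put $h=1/T$.

### C.1 Preliminaries

***Coordinates.*** Let $q=e^{2\sigma}=\alpha/(1-\alpha)$ and $Y=x/(2\sqrt{\alpha(1-\alpha)})$. The segments through $x$ are
$$a=e^\sigma(Y-W),\qquad b=e^{-\sigma}(Y+W).$$
The posterior density of $W$ is proportional to $p_0(a)p_1(b)$. Let $u(\sigma,Y)$ be its mean.

Along a segment, $dY/d\sigma=W$ and $d^2Y/d\sigma^2=Y$. For $|\sigma|\le1$, a step of the chain is thus
$$Y(\sigma_{t+1})=Y(\sigma_t)+\Delta_tW^t+O(h^2),\qquad\Delta_t=\sigma_{t+1}-\sigma_t\asymp h,\tag{4}$$
where $W^t$ is a posterior sample.

***The uniform flow.*** For uniform densities on the square, each coordinate has mean velocity
$$\frac{(1-2\alpha)x}{2\alpha(1-\alpha)}\quad\text{if }x\le\min(\alpha,1-\alpha),\qquad\frac{x-1/2}{\alpha}\quad\text{if }1-\alpha\le x\le\alpha .$$
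In the first region, $Y$ is constant along trajectories. A coordinate with value $Y\in(0,1/2)$ near $\alpha=1/2$ continues as
$$\frac x{1-\alpha}=\begin{cases}2Y\sqrt q&\text{for }q\le1/(4Y^2),\\ 1/2+2Y^2q&\text{afterwards.}\end{cases}\tag{5}$$
Here $x$ is concave in $\alpha$ and ends at $2Y^2$. The field is Lipschitz near this trajectory, up to $\alpha=1$. Our *reference trajectory* is the one with $Y=y^*=(9/20,1/4)$.

### C.2 The densities

Set
$$N_n=e^{n^4},\quad\tau_n=e^{-20n^3},\quad d_n=8^{-n},\quad\lambda_n=\frac{8^n}{N_{n-1}},\quad\varepsilon_n^2=\frac{\lambda_n\sqrt{N_n}}{\tau_n^2}.$$
For large $n$, a factor $e^{O(n^3)}$ is smaller than any fixed positive power of $N_n$. We use this repeatedly. In particular, $\lambda_n=N_n^{-1+o(1)}$ and $\varepsilon_n=N_n^{-1/4+o(1)}$.

Let $\ell_n(x)=x_1+2^{-n}x_2$. Its kernel is spanned by $\mathbf e_n=(-2^{-n},1)$. Let $\chi$ be a smooth cutoff, supported within $\eta/2$ of $9/20$ and equal to $1$ near $9/20$. Define
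$$A_n(r)=-N_n^{-2}\operatorname{Re}\frac{d^2}{dr^2}\big(r^2\chi(r)\,r^{iN_n}\big)=\operatorname{Re}\big(\chi_n(r)\,r^{iN_n}\big),$$
where $\chi_n=\chi+O(1/N_n)$ in every $C^m$ norm. Being a second derivative, $A_n$ integrates to zero against affine functions.

Let $B\ge0$ be smooth, supported in $[0,1]$, with integral $1$. With $c_0=7/16$ and $c_1=1/16$, define on the square
$$p_j=1+\sum_{n\ge n_0}P_{j,n},\qquad P_{j,n}(x)=\varepsilon_n\,A_n(\ell_n(x))\,B\Big(\frac{x_2-c_j-d_n}{\tau_n}\Big).$$
Each $P_{j,n}$ has integral zero and is supported within $\eta$ of $S_j=(9/20,c_j)$. Its $C^s$ norm is at most $C\varepsilon_nN_n^s$ for $0\le s\le1$. For large $n_0$, the $p_j$ are therefore densities that satisfy part 1 of the theorem and lie between $1/2$ and $3/2$.

### C.3 The mean velocity

The velocity is the ratio of the integrals of $w\,p_0(a)p_1(b)$ and $p_0(a)p_1(b)$ over the segments through $x$. Expanding the product gives the uniform term, terms linear in one perturbation, and the quadratic terms $P_{0,n}P_{1,m}$.

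***The linear terms vanish.*** Take $x$ on the reference trajectory with $q\ge1$, and use (5).

- If $a=S_0$, then $b$ stays in a compact subset of the open square.
- If $b=S_1$ and $q\le9$, then $0.09\le a_1\le0.45$.
- If $b=S_1$ and $q\ge9$, then $a_2=1/2+q/16\ge1+(1+q)/160$.

These strict margins persist for small $\eta$ when $\alpha\ge1/2-\eta$, $x$ is within $\eta$ of the trajectory, and the given end is within $\eta$ of $S_j$. On the support of a perturbation, the condition that the other end lies in the square then depends only on the second coordinate. Integrating first in the first coordinate gives zero, because $1$ and $w$ are affine in it.

***The window and the clock.*** We work in the window $|\sigma|\le\sigma_*$, $|Y-y^*|\le\sigma_*$. Define the clock
$$\kappa(\sigma,Y)=Y_2-\tfrac12(e^{-\sigma}c_0+e^\sigma c_1).$$
It vanishes at $(0,y^*)$. For small $\sigma_*$ and large $n_0$, the following hold throughout the window:

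- the linear terms vanish, and $\chi(e^{\pm\sigma}\ell_n(Y))=1$;
- the posterior of $W$ is supported on $[-Y_1,Y_1]\times[-Y_2,Y_2]$, and the uniform term has mass $4Y_1Y_2$ and first moment zero;
- $1/8\le\partial_\sigma\kappa\le1/4$.

We have $2\kappa=e^{-\sigma}(a_2-c_0)+e^\sigma(b_2-c_1)$. So the term $(n,m)$ vanishes unless
$$d_l/3\le\kappa\le1.2\,d_l,\qquad l=\min(n,m).\tag{6}$$
The term $(n,n)$ also requires $0\le\kappa-d_n\cosh\sigma\le2\tau_n$.

***Unequal stripes.*** Let $n\ne m$ and $N=\max(N_n,N_m)$. The phases $\pm N_n\log\ell_n(Y-W)\pm N_m\log\ell_m(Y+W)$ have $W_1$-derivative of size at least $cN$, and second derivative at most $CN$. One integration by parts bounds the mass and first moment of this term by $C\varepsilon_n\varepsilon_m/N$.

***Matching stripes.*** For $n=m$, the integrals factor in the variables $r=\ell_n(W)$ and $W_2$. Put $L=\ell_n(Y)$ and
$$I_j=\int r^jA_n\big(e^\sigma(L-r)\big)\,A_n\big(e^{-\sigma}(L+r)\big)\,dr .$$
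The difference of the two phases has no critical point. Their sum is $N_n\log(L^2-r^2)$, which has one nondegenerate critical point, at $r=0$. Stationary phase gives, uniformly in the window,
$$I_0=\frac{\sqrt\pi\,L}{2\sqrt{N_n}}\cos\phi_n(Y)+O(N_n^{-3/2}),\qquad I_1=O(N_n^{-3/2}),$$
where
$$\phi_n(Y)=2N_n\log\ell_n(Y)-\pi/4.$$
This phase does not depend on $\sigma$, so the pattern travels with the uniform flow.

The other factor of the first moment is
$$M_n(\sigma,Y_2)=\int W_2\,B\Big(\frac{a_2-c_0-d_n}{\tau_n}\Big)B\Big(\frac{b_2-c_1-d_n}{\tau_n}\Big)\,dW_2 .$$
It is bounded by $C\tau_n$ and is $C$-Lipschitz. On its support $W_2<0$, and the map $(\sigma,W_2)\mapsto(a_2,b_2)$ has Jacobian $-2W_2$. If $|Y-y^*|\le\sigma_*/50$, each pair $(a_2,b_2)$ in the two supports is reached exactly once in the window. Hence
$$\int M_n(\sigma,Y_2)\,d\sigma=-\tau_n^2/2.\tag{7}$$

***The shears.*** Define
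$$u_n=\frac{\sqrt\pi\,\ell_n(Y)}{8Y_1Y_2}\,\frac{\lambda_n}{\tau_n^2}\,M_n(\sigma,Y_2)\cos\phi_n(Y)\;\mathbf e_n .$$
Both $|u_n|$ and the mass of the term $(n,n)$ are $O(\lambda_n/\tau_n)$. By (6), only indices at least $n$ contribute where $\kappa\le2d_n$. Summing the estimates above, for every $n\ge n_0$,
$$\boxed{\Big|u-\sum_{m\ge n}u_m\Big|\le N_n^{-1.4}\quad\text{and}\quad|u|\le N_n^{-0.95}\qquad\text{where }\kappa\le2d_n.}\tag{8}$$
Also, $u=0$ where $\kappa>1.2\,d_{n_0}$.

### C.4 The cascade

***The first shear.*** Let $k\ge n_0$ be the least index with $N_k^2hd_k\ge e^{2k^3}$. Then $k\to\infty$ with $T$. Minimality and $N_k/N_{k-1}\le e^{4k^3}$ give
$$N_n\sqrt h\le e^{6n^3}\qquad(n_0\le n\le k).\tag{9}$$

The marginals of the chain are exact. So, with probability at least $c$, it is within $\sigma_*/100$ of $y^*$ at its first time in the window. By (4), (8) and Doob's inequality, it then stays within $\sigma_*/50$ of $y^*$ throughout the window with probability tending to one. In that case the clock crosses $d_k/2$.

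Let $\sigma_-$ be the first grid time in the window with $\kappa\ge d_k/2$, and put $y=Y(\sigma_-)$. With probability at least $c$, we have $|y-y^*|\le\sigma_*/50$ and $\kappa(\sigma_-,y)=d_k/2+O(h)$. **From now on, we condition on such a history up to $\sigma_-$.**

The following times are then deterministic.

- $\sigma_+$ is the first grid time after $\sigma_-+e^{2k^3}/(N_k^2h)$. Thus $h\ll\sigma_+-\sigma_-\le d_k+Ch$.
- $\zeta_n$ solves $\kappa(\zeta_n,y)=d_n\cosh\zeta_n$, and $J_n=[\zeta_n-C\tau_n,\zeta_n+C\tau_n]$ for a large fixed $C$.
- $\zeta_n^+$ is the first grid time with $\kappa(\cdot,y)\ge1.5\,d_n$.

For $n_0\le n\le k$, the interval $J_n$ lies between $\sigma_+$ and $\zeta_n^+$.

***A first bound.*** By (9) and Doob's inequality, the martingale $\sum\Delta_t(W^t-u)$ started at $\sigma_-$ stays below $N_k^{-0.95}$ with probability tending to one. On this event, induction over the steps, using (4) and (8), gives
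$$|Y(\sigma)-y|\le N_n^{-0.9}\qquad\text{for }\sigma_-\le\sigma\le\zeta_n^+,\quad n_0\le n\le k.\tag{10}$$
Since $N_n^{-0.9}\le\tau_n$, the shear $u_n$ acts only during $J_n$ up to time $\zeta_n^+$. Between $\zeta_{n+1}^+$ and $\zeta_n^+$, the clock exceeds $1.4\,d_{n+1}$, so no finer shear acts again. Before $\zeta_k^+$, it exceeds $d_k/3$, so shears of index above $k$ never act.

Let $D_n=\sum_{\sigma_t\in J_n}\Delta_t\,u_n(\sigma_t,Y(\sigma_t))$ be the displacement due to shear $n$. We have $|D_n|\le C\lambda_n$.

***Independent noise.*** The posteriors at $(\sigma,Y)$ and $(\sigma,y)$ differ by at most $C|Y-y|^{1/5}$ in total variation, because they have Hölder densities on nearby boxes. At each step, couple $W^t$ maximally with a sample $\widetilde W^t$ of the posterior at $(\sigma_t,y)$. The law of $\widetilde W^t$ does not depend on the past, so these samples are independent. Put
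$$\xi(\sigma)=\sum_{\sigma_-\le\sigma_t<\sigma}\Delta_t\big(\widetilde W^t-\mathbb E\widetilde W^t\big).$$
Doob's inequality and (9) bound the $L^2$ norms of three quantities.

| Quantity | $L^2$ bound | Tolerance |
|---|---|---|
| largest difference between $\xi$ and the true martingale up to $\zeta_n^+$, stopped if (10) fails | $C\sqrt h\,N_n^{-0.09}\le N_n^{-1.08}$ | $N_n^{-1.04}$ |
| oscillation of $\xi$ on $J_n$ | $C\sqrt{h\tau_n}\le Ce^{-4n^3}/N_n$ | $e^{-2n^3}/N_n$ |
| $\xi(\sigma_+)$, for $n<k$ | $Ce^{k^3}/N_k\le Ce^{-3n^3}/N_n$ | $e^{-2n^3}/N_n$ |

By Chebyshev's inequality, (10) and all these tolerances hold for $n_0\le n\le k$ with probability at least $0.99$, once $n_0$ and then $T$ are large. Call this the *good event*.

***The phases.*** On the good event, at grid times $\sigma\in J_n$,
$$Y(\sigma)-y=\xi(\sigma)+\sum_{n<m\le k}D_m+(\text{a multiple of }\mathbf e_n)+O(N_n^{-1.04}).\tag{11}$$
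Let $\Lambda_n=2N_n\ell_n/\ell_n(y)$ be the differential of $\phi_n$ at $y$. It annihilates $\mathbf e_n$. By (10), the Taylor remainder of $\phi_n$ is $O(N_n^{-0.8})$. The displacements with $m\ge n+2$ change $\phi_n$ by at most $CN_n\lambda_{n+2}\le e^{-2n^3}$.

Therefore $\phi_n(Y(\sigma))=\Phi_n+O(e^{-2n^3})$ on $J_n$, where
$$\Phi_k=\gamma_k+\Lambda_k\xi(\sigma_+),\qquad\Phi_n=\gamma_n+\Lambda_nD_{n+1}\quad(n<k),$$
$$\gamma_n=\phi_n(y)+\Lambda_n\big(\xi(\zeta_n)-\xi(\sigma_+)\big).$$
The family $(\gamma_n)$ is independent of $\xi(\sigma_+)$.

Insert this phase into $u_n$. By (10) and the Lipschitz bound on $M_n$, we may replace $Y$ by $y$ in the other factors, and the sum by an integral. Then (7) gives
$$D_n=\lambda_n\big(g_n\cos\Phi_n+O(e^{-2n^3})\big)\,\mathbf e_n,\qquad g_n=-\frac{\sqrt\pi\,\ell_n(y)}{16y_1y_2}.\tag{12}$$
Since $\ell_{n-1}(\mathbf e_n)=2^{-n}$, we obtain, for $n_0<n\le k$,
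$$\boxed{\Phi_{n-1}=\gamma_{n-1}+K_n\cos\Phi_n+O(4^ne^{-2n^3}),}$$
where $K_n$ is deterministic and $|K_n|\asymp4^n$.

Let $\Psi_n$ follow the same recursion without errors, starting from $\Psi_k=\Phi_k$. Products of the $K_m$ with $m\le n$ are $e^{O(n^2)}$. So on the good event,
$$|\Phi_{n_0}-\Psi_{n_0}|\le\sum_{n>n_0}e^{O(n^2)-2n^3},\tag{13}$$
which is small for large $n_0$.

### C.5 The last phase is spread out

The variable $\Lambda_k\xi(\sigma_+)$ is a sum of about $(\sigma_+-\sigma_-)/h$ independent centered terms. Each is bounded by $CN_kh$ and has variance at least $c(N_kh)^2$. Hence
$$\big|\mathbb E\,e^{il\Lambda_k\xi(\sigma_+)}\big|\le\exp(-c\,l^2e^{2k^3})\qquad\text{for }|l|\le c/(N_kh).$$
By (9), this range contains all $|l|\le N_k^{0.9}$. Let $H$ be Lipschitz and $2\pi$-periodic, and let $U$ be uniform on the circle. Expanding $H$ in a Fourier series and applying the Cauchy–Schwarz inequality gives
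$$\big|\mathbb E[H(\Psi_k)\mid(\gamma_n)]-\mathbb EH(U)\big|\le C\operatorname{Lip}(H)\,N_k^{-0.4}.$$
Given $(\gamma_n)$, the phase $\Psi_{n_0}$ is a periodic function of $\Psi_k$ with Lipschitz constant $e^{O(k^2)}$. When testing $\Psi_{n_0}$ against a fixed Lipschitz function, we may thus replace $\Psi_k$ by $U$, with an error that tends to zero.

Next, $\gamma+K\cos U$ is within $C|K|^{-1/2}$ of uniform modulo $2\pi$, in total variation. Indeed, translating the density $1/(\pi\sqrt{K^2-x^2})$ by at most $2\pi$ changes it by $O(|K|^{-1/2})$ in $L^1$, and the average of these translates is uniform modulo $2\pi$. Applying a map cannot increase total variation. The errors along the recursion therefore add up to at most $C2^{-n_0}$.

We have $\mathbb P(\cos U\ge1/2)=1/3$. It follows that each of the events
$$\cos\Psi_{n_0}\ge1/4,\qquad\cos\Psi_{n_0}\le-1/4\tag{14}$$
has probability at least $0.3$, once $n_0$ and then $T$ are large.

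### C.6 The output

Formula (11) also holds at time $\zeta_{n_0}^+$, with $D_{n_0}$ as the multiple of $\mathbf e_{n_0}$. Moreover, $\xi\to0$ in probability as $T\to\infty$. By (12) and (13), with probability at least $0.98$,
$$\big|Y_2(\zeta_{n_0}^+)-y_2-\lambda_{n_0}g_{n_0}\cos\Psi_{n_0}\big|\le\lambda_{n_0}|g_{n_0}|/8.\tag{15}$$

Follow the uniform flow (5) from this point. Along it, the function $x_2-(1-\alpha)c_0-\alpha c_1$ is concave in $\alpha$. It is at least $1.3\,d_{n_0}$ initially and close to $1/16$ at $\alpha=1$, so it stays at least $1.3\,d_{n_0}$. Every quadratic term requires it to be at most $d_{n_0}+\tau_{n_0}$, and the linear terms vanish by Section C.3.

The mean velocity is therefore exactly the Lipschitz uniform field in a tube around this trajectory, of radius independent of $T$. By Doob's and Grönwall's inequalities, the second coordinate of the output is $2Y_2(\zeta_{n_0}^+)^2+o(1)$ in probability, uniformly in the history and in $\omega$.

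Combine this with (14) and (15). Given the history up to $\sigma_-$, the second coordinate of the output falls with probability at least $1/4$ in each of two half-lines that are $c\lambda_{n_0}$ apart. That history determines $f(X_{\rm in})$, whose second coordinate is at distance at least $c\lambda_{n_0}/2$ from one of the half-lines. The histories considered have probability at least $c$, and $n_0$ is fixed. This proves Theorem 3. ∎
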